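# Finite-Sample Validity of the Chi-Square Test of Distance Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chi-square test of Shen, Panda and Vogelstein calibrates the bias-corrected distance correlation without permutations. Its guarantee requires a sufficiently large sample size $n$ and a sufficiently small level $\alpha$, and neither threshold is quantified. We replace this guarantee by finite-sample ones. On the side of method, we prove that the unmodified test has type 1 error at most $\alpha$, for every $\alpha\le10^{-3}$, under one inequality involving two sample quantities. The inequality is the same for all distributions, dimensions and metrics. For bounded data that are not both binary, it gives validity simultaneously at all levels down to $e^{-cn}$. We also give a closed-form p-value, as cheap to compute as the statistic, that is valid for every $n\ge4$, every level and every null distribution. On the side of theory, we bound the permutation moments with the exact chi-square leading constant and show that our ranges of levels have optimal order. Finally, we show that the unrestricted worst-case size at critical value $x$ tends to $2/(2+x^2)$.

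## 1 Introduction

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R^q$, $i=1,\dots,n$, be independent draws from $F_{XY}$. We wish to test
$$H_0:F_{XY}=F_XF_Y\qquad\text{against}\qquad H_A:F_{XY}\ne F_XF_Y .$$
Distance correlation [18, 11] and its kernel counterpart [13] detect every such alternative under mild moment conditions. Their null distributions depend on the marginals, so they are usually calibrated by permutation. Reaching level $\alpha$ then takes about $1/\alpha$ permutations or more, which is prohibitive in multiple testing.

Shen, Panda and Vogelstein [15] compare $n$ times the bias-corrected distance correlation with the fixed law $\chi_1^2-1$. Their main theorem states that this test is valid and universally consistent for sufficiently large $n$ and sufficiently small $\alpha$. The proof passes to the limiting null distribution. The required $n$ may therefore depend on both the marginals and $\alpha$, and no particular pair $(n,\alpha)$ is known to be covered.

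The closest later work is of two kinds. The first approximates the null law. Edelmann [3] proves asymptotic validity of a spectral test at fixed levels. Gao et al. [4] and Huang et al. [6] give additive error bounds in high dimension, and Shekhar et al. [14] obtain a normal limit by sample splitting. Additive errors say nothing about levels smaller than the error itself. Liu, Shao and Xu [10] do obtain relative errors for double-indexed permutation statistics, but for a normal approximation.

The second kind bounds permutation tails in finite samples [7, 8, 19], and the idea of using such a bound as a p-value appears in [7]. These bounds do not recover the chi-square tail. For example, the explicit bound in [19, Theorem 2.3] has the form $\exp\{-t^2/(400000V+10800Bt)\}$.

In this paper we prove that the chi-square critical value itself is valid in finite samples, with no error term and down to exponentially small levels (Theorem 1 and Corollary 2). We then give an explicit correction that removes both "sufficiently large $n$" and "sufficiently small $\alpha$" (Theorem 3). Theorems 7 and 8 show what cannot be improved. The Appendix contains the background and all proofs.

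## 2 Method

### 2.1 The Chi-Square Test at a Given Sample Size

Throughout, $n\ge4$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Put
$$U\sim\chi_1^2-1,\qquad \bar F(x)=\mathbb P(U\ge x),\qquad \bar F(x_\alpha)=\alpha,\qquad L=\log(1/\alpha).$$

Let $A$ and $B$ be the bias-corrected centered distance matrices of the two samples (Appendix A), scaled to unit Frobenius norm. Any symmetric distance or kernel may be used. If either centered matrix vanishes, we do not reject. For a uniform random permutation $\pi$, write
$$T=n\,\mathrm{Dcor}_n=n\sum_{i,j}A_{ij}B_{ij},\qquad T_\pi=n\sum_{i,j}A_{ij}B_{\pi(i)\pi(j)} .$$
The chi-square test rejects when $T\ge x_\alpha$. Its type 1 error, conditional on the two unordered marginal samples, is
$$\operatorname{size}(\alpha)=\mathbb P_\pi(T_\pi\ge x_\alpha).$$

Two sample quantities control this error. Let
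$$a=\max\Big\{\max_{i,j}|A_{ij}|,\ \max_i\sum_jA_{ij}^2\Big\},$$
define $b$ from $B$ in the same way, and set
$$\delta=nab,\qquad \gamma=\min\{\|A\|_{\rm op},\|B\|_{\rm op}\}\le1 .$$
We call $\delta$ the *leverage*. It is small when no few observations dominate, and it has order $1/n$ for fixed marginals with bounded distances. The number $\gamma$ is near $1$ only when both matrices are nearly of rank one, as for two binary variables.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for every $n\ge4$, every sample and every $\alpha\le10^{-3}$.*

*(a) If $\delta L\le c(1-\gamma)^8$, then $\operatorname{size}(\alpha)\le\{1-c(1-\gamma)\}\,\alpha\le\alpha$.*

*(b) Whatever the value of $\gamma$, if $\delta L^3\le c$, then $\operatorname{size}(\alpha)\le\{1+C(\delta L^3)^{1/8}\}\,\alpha$.*

The theorem assumes nothing about moments or dimension. For fixed marginals it has the following consequence. By the *standard setting* we mean that $X$ and $Y$ are nonconstant, each carries a strong negative type metric $d$ or a characteristic kernel $k$, and $\mathbb E\kappa(X)^2$ and $\mathbb E\kappa(Y)^2$ are finite. Here $\kappa(x)=2d(x,x_0)$ for a fixed point $x_0$, or $\kappa(x)=k(x,x)$.

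**Corollary 2.** *Consider the chi-square test in the standard setting.*

*(a) Suppose the metrics or kernels are bounded on the supports, and one of $X,Y$ is not concentrated on two points. Then there are $n_0$ and $c_0>0$, not depending on $\alpha$, such that*
$$\mathbb P_{H_0}(T\ge x_\alpha)\le\alpha\qquad\text{for all } n\ge n_0\text{ and all } e^{-c_0n}\le\alpha\le10^{-3}.$$

*(b) Without these two assumptions, $\limsup_n\mathbb P_{H_0}(T\ge x_\alpha)\le\alpha$ for every $\alpha\le10^{-3}$.*

*(c) Under any fixed alternative, the power tends to one whenever $\log(1/\alpha_n)=o(n)$.*

Parts (b) and (c) recover the main theorem of [15] with a universal range of levels. Part (a) shows that a sample size proportional to $\log(1/\alpha)$ suffices for validity. No smaller order is of use, since $T\le n$ and $x_\alpha\sim2L$.

### 2.2 A P-Value for Every Sample Size and Level

The next test involves no unspecified constants. Let $(n)_j=n(n-1)\cdots(n-j+1)$, $z_k=\{(2k-1)!!\}^{1/(2k)}$ and $v_n=2n/(n-3)$. For $1\le k\le n/2$, define
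$$M_k=\frac{n^{2k}}{(n)_{2k}}\left[z_k\Big\{\cosh\frac{\sqrt{2\delta k^3}}3\Big\}^{1/(2k)}+\frac{(z_k+k\sqrt a)(z_k+k\sqrt b)}{\sqrt n}\right]^{2k}.\tag{1}$$

> **Algorithm 1: The Leverage-Corrected Test**
>
> 1. Compute $T$, $a$ and $b$.
> 2. If $T\le0$, return $p^*=1$. Otherwise return
> $$p^*=\min\Big\{\frac{v_n}{v_n+T^2},\ \min_{k\text{ even},\ 2\le k\le n/2}\frac{M_k}{T^k}\Big\}.$$
> 3. Reject when $p^*\le\alpha$.

Write $x^*_\alpha$ for the resulting critical value of $T$.

**Theorem 3.**

*(a) We have $\mathbb P_{H_0}(p^*\le\alpha)\le\alpha$ for all $n\ge4$, all $\alpha\in(0,1)$ and all marginals.*

*(b) The test is universally consistent in the standard setting.*

*(c) If $\alpha\le10^{-3}$ and $\delta L\le c$, then $x^*_\alpha\le x_\alpha\{1+C\sqrt{\delta L}+C(\log L)/L\}$.*

*(d) Algorithm 1 takes $O(n^2)$ operations given the distances. It takes $O(n\log n)$ operations for Euclidean distance with $p=q=1$.*

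For bounded data, the relative cost of the correction thus vanishes when $1\ll\log(1/\alpha)\ll n$.

### 2.3 K-Sample Testing

The K-sample test of [15] takes the $x_i$ to be the pooled observations and the $y_i$ to be fixed one-hot labels. Under the null hypothesis the $x_i$ are exchangeable, which is all that Theorem 1 and Theorem 3(a) need. Both therefore hold for K-sample testing, with any number of groups of any sizes.

## 3 Supporting Theory

In Sections 3.1 and 3.2 the sample is fixed, and the randomness in $T_\pi$ comes from $\pi$.

### 3.1 Moments of the Null Distribution

**Theorem 4.**

*(a) $\mathbb ET_\pi=0$ and $\mathbb ET_\pi^2=v_n$.*

*(b) For $1\le k\le n/2$, $|\mathbb ET_\pi^k|\le M_k$. If $\delta k\le1/4$, then $M_k\le(2k-1)!!\,e^{C\sqrt{\delta k^3}}$.*

*(c) If $\delta k\le1/4$, then $|\mathbb ET_\pi^k|\le5k^2\max(\gamma,\tfrac12)^k\,(2k-1)!!\,e^{C\sqrt{\delta k^3}}$.*

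Part (a) is a case of Mantel's formula [12]. In (b) and (c), $(2k-1)!!$ is the $k$th moment of $\chi_1^2$. It matters that no factor $C^k$ is lost, since such a factor would multiply the critical value by $C$.

### 3.2 Upper Tail Comparison and Dominance

For a finite real vector $w$ with $\sum w_m^2=1$, let $Q_w=\sum_mw_m(Z_m^2-1)$, where the $Z_m$ are independent standard normals.

**Theorem 5.** *Let $w$ list the $n^2$ products of an eigenvalue of $A$ with an eigenvalue of $B$. If $x\ge1$, $0<h\le1$ and $\delta x^3\le c$, then*
$$\mathbb P(Q_w\ge x+h)-\varepsilon\le\mathbb P(T_\pi\ge x)\le\mathbb P(Q_w\ge x-h)+\varepsilon,\qquad \varepsilon=Ch^{-3}\sqrt{\delta x^3}\,\bar F(x).$$

Since $A$ and $B$ have trace zero, these weights take both signs, unlike the limiting weights in [15]. We therefore need dominance for signed weights.

**Theorem 6.** *Let $\sum w_m^2=1$ and $\max_mw_m\le\omega$, where $0\le\omega\le1$. For every $x\ge9.8$,*
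$$\mathbb P(Q_w\ge x)\le\big[1-c\min\{1,(1-\omega)x\}\big]\,\bar F(x).$$

### 3.3 The Limits of Validity

When $\delta$ has order $1/n$, Theorem 1 gives size at most $(1+o(1))\alpha$ for $L=o(n^{1/3})$. If $\gamma$ also stays away from $1$, it gives size at most $\alpha$ for $L\le c_0n$. Both orders are optimal.

**Theorem 7.** *Use Euclidean distance.*

*(a) Let $X,Y$ be independent Bernoulli$(1/3)$ variables, and let $x_{\alpha_n}/n^{1/3}\to t\in(0,\infty)$. Then*
$$\liminf_n\ \mathbb P(T\ge x_{\alpha_n})/\alpha_n\ge\cosh(t^{3/2}/12)>1 .$$

*(b) Let $X,Y$ independently take the values $0,1,2$ with probabilities $0.8,0.1,0.1$, and let $\alpha_n=e^{-n/2}$. Then $\mathbb P(T\ge x_{\alpha_n})/\alpha_n\to\infty$.*

Some restriction on the data is needed even at a fixed level.

**Theorem 8.** *Use Euclidean distance, and let $x>0$.*

*(a) With the supremum taken over independent bounded $X,Y$ of all dimensions,*
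$$\lim_{n\to\infty}\sup\mathbb P(T\ge x)=\frac2{2+x^2}.$$

*(b) Let $X=e^{1/V}$ with $V$ uniform on $(0,1)$. Let $Y$ be an independent one-hot vector, uniform on $K$ categories. If $2(K-1)>x^2$, then $\mathbb P(T\ge x)\to1/K$.*

At nominal level $0.05$, the worst-case size of the chi-square test thus tends to about $0.199$. Taking $K=\lfloor x_\alpha^2/2\rfloor+2$ in (b) gives a fixed null distribution with limiting size $1/6$ at $\alpha=0.05$, and one with limiting size $1/50$ at $\alpha=10^{-3}$. This $X$ has infinite mean, so it lies outside the limit theorem on which [15] relies.

## 4 Numerical Illustration

The table evaluates the formulas at $n=10^4$ and $a=b=4/n$. The middle row uses the variance term, $k=8$ and $k=18$, respectively.

| Critical value | $\alpha=0.05$ | $\alpha=10^{-3}$ | $\alpha=10^{-8}$ |
|---|---|---|---|
| Chi-square, $x_\alpha$ | 2.84 | 9.83 | 31.8 |
| Algorithm 1, at most | 6.17 | 15.6 | 43.0 |
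| Variance term alone | 6.17 | 44.7 | $1.4\times10^4$ |

By Theorem 8, the last row is asymptotically the smallest uniformly valid critical value that does not depend on the data. Using $a$ and $b$ removes most of its excess at small levels. At level $0.05$ the corrected test remains conservative.

## 5 Discussion

The chi-square test is valid in finite samples when the leverage is small relative to $1/\log(1/\alpha)$ and the data are not close to the rank-one case. Algorithm 1 is valid without any condition and has the same order of cost.

The constants in Theorem 1 are absolute, but we have not computed them, so a numerical guarantee for a given data set should come from Algorithm 1. We do not claim that the exponents $8$ and $1/8$ or the level $10^{-3}$ are optimal. That level enters only through Theorem 6. The partial test of [15] lacks permutation invariance and is not covered.

# APPENDIX

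## A Background

### A.1 The Bias-Corrected Statistic

Let $D$ be a distance matrix, or a kernel matrix with its diagonal set to zero. A dot in a subscript denotes summation. The centered matrix $\tilde D$ has zero diagonal and
$$\tilde D_{ij}=D_{ij}-u_i-u_j\quad(i\ne j),\qquad u_i=\frac{D_{i\cdot}}{n-2}-\frac{D_{\cdot\cdot}}{2(n-1)(n-2)} .$$
Among symmetric matrices with zero diagonal, $D\mapsto\tilde D$ is the orthogonal projection onto those with zero row sums [17]. It annihilates every matrix with off-diagonal entries $t_i+t_j$, and
$$\langle\tilde D,\tilde D'\rangle=\langle D,D'\rangle-\frac{2}{n-2}\sum_iD_{i\cdot}D'_{i\cdot}+\frac{D_{\cdot\cdot}D'_{\cdot\cdot}}{(n-1)(n-2)} .\tag{2}$$

Thus $A$ and $B$ are symmetric, with zero diagonals, zero row sums and unit Frobenius norm. Put $r_i=\sum_jA_{ij}^2$ and $r_i'=\sum_jB_{ij}^2$. Each sequence sums to one, so $1/n\le a,b\le\delta$.

In the standard setting, $n^{-2}\|\tilde D\|_F^2$ converges in probability to a positive constant. Also, $\mathrm{Dcor}_n$ converges in probability to a limit that is positive under dependence [11, 13, 17].

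### A.2 The Null Distribution

Under $H_0$, permuting one sample leaves the joint law unchanged, and it does not alter $a$, $b$ or $\gamma$. Hence $\mathbb P_{H_0}(T\ge x_\alpha)=\mathbb E\operatorname{size}(\alpha)$, and $\mathbb P_\pi(T_\pi\ge T)$ is a valid p-value.

Let $\varphi$ be the density of $U$. We use the following elementary facts.

- For $x\ge0$, $\bar F(x)\asymp\varphi(x)\asymp(1+x)^{-1/2}e^{-x/2}$.
- For $\alpha\le10^{-3}$, $9.82<x_\alpha\le2L$ and $x_\alpha=2L-O(\log L)$.
- For $k\ge1$, $(2k/e)^k\le(2k-1)!!\le\sqrt2\,(2k/e)^k$ and $z_k\le\sqrt k$.

## B Proofs

Sections B.1–B.3 use Theorems 4–6, whose proofs do not depend on them.

### B.1 Proof of Theorem 1

Put $x=x_\alpha$ and $h=(\delta x^3)^{1/8}$. Suppose $h$ is below a small absolute constant, so that in particular $x-h\ge9.8$. Apply Theorem 5, then Theorem 6 with $\omega=\gamma$. Since $\bar F(x-h)\le(1+Ch)\alpha$, we get absolute constants $c_1,C_1$ with
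$$\operatorname{size}(\alpha)\le\alpha\big[1-c_1\min\{1,(1-\gamma)x\}+C_1h\big].\tag{3}$$
As $x\le2L$, this proves (b).

For (a), let $\eta=\min(1-\gamma,1/2)$. The hypothesis gives $\delta x\le c_2\eta^8$, where we may take $c_2$ as small as we wish. Let $K\ge1$ be a large absolute constant.

Suppose $x\ge K\eta^{-2}$. Choose an even $k$ with $|k-x/2|\le1$. For small $c_2$, the exponential factor in Theorem 4(c) is at most $e^{\eta k/2}$. Markov's inequality gives
$$\operatorname{size}(\alpha)\le Ck^2e^{-\eta k/2}\Big(\frac{2k}{ex}\Big)^k\le Cx^{5/2}e^{-\eta x/4}\alpha\le Cx^{5/2}e^{-\sqrt{Kx}/4}\alpha .$$
Fix $K$ so that the right side is at most $\alpha/2$.

Suppose instead that $x<K\eta^{-2}$. Then
$$h\le c_2^{1/8}\eta x^{1/4}\le c_2^{1/8}K^{1/4}\min(1,\eta x).$$
For small $c_2$, inequality (3) applies and gives $\operatorname{size}(\alpha)\le(1-c_1\eta/2)\alpha$. ∎

### B.2 Proof of Corollary 2

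(a) For either variable, let $\lambda_j$ be the eigenvalues of the doubly centered population distance or kernel. Changing one observation changes one row and column of $\tilde D$ by $O(1)$, and the other entries by $O(1/n)$. It therefore changes $n^{-2}\operatorname{tr}\tilde D^2$ and $n^{-4}\operatorname{tr}\tilde D^4$ by $O(1/n)$. By the law of large numbers, their means tend to $\sum\lambda_j^2>0$ and $\sum\lambda_j^4$. By the bounded differences inequality, any fixed deviation has exponentially small probability.

Suppose $X$ is not concentrated on two points. Partition its space into three sets of positive probability. The mean-zero functions that are constant on these sets form a two-dimensional space. The quadratic form of the distance or kernel is definite on that space, by strong negative type or the characteristic property. So at least two $\lambda_j$ are nonzero, and $\sum\lambda_j^4<(\sum\lambda_j^2)^2$.

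Since $\|A\|_{\rm op}^4\le\operatorname{tr}A^4$, there are $K,c_1>0$ and $\gamma_0<1$, depending on the marginals and metrics, with the following property. For large $n$, we have $\delta\le K/n$ and $\gamma\le\gamma_0$ outside an event of probability at most $e^{-c_1n}$. Take $c_0<c_1$ with $Kc_0\le c(1-\gamma_0)^8$. For $e^{-c_0n}\le\alpha\le10^{-3}$ and large $n$, Theorem 1(a) gives
$$\mathbb P_{H_0}(T\ge x_\alpha)\le\{1-c(1-\gamma_0)\}\alpha+e^{-c_1n}\le\alpha .$$

(b) For a metric, subtracting $d(x_i,x_0)+d(x_j,x_0)$ from each off-diagonal $D_{ij}$ leaves $\tilde D$ unchanged. So for both metrics and kernels we may assume $|D_{ij}|\le\sqrt{\kappa_i\kappa_j}$, where $\kappa_i=\kappa(x_i)$. With $\bar\kappa$ the sample mean,
$$|\tilde D_{ij}|\le C\sqrt{(\kappa_i+\bar\kappa)(\kappa_j+\bar\kappa)} .$$
Hence $a=O_P(\max_i\kappa_i/n)=o_P(n^{-1/2})$, and likewise for $b$. Thus $\delta\to0$ in probability. Apply Theorem 1(b) and bounded convergence.

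(c) The ratio $T/n$ has a positive limit, while $x_{\alpha_n}\le2\log(1/\alpha_n)=o(n)$. ∎

### B.3 Proof of Theorem 3

By Theorem 4 and the inequalities of Cantelli and Markov, $p^*\ge\mathbb P_\pi(T_\pi\ge T)$. This proves (a). Under dependence $T\to\infty$ in probability, so $p^*\to0$, which proves (b).

For (c), let $k$ be the least even integer with $k\ge L$. For small $c$ we have $\delta k\le1/4$, and hence $k\le n/4$. Theorem 4(b) gives
$$x_\alpha^*\le(M_k/\alpha)^{1/k}\le2^{1/(2k)}\,2k\,e^{C\sqrt{\delta k}}\le(2L+C)(1+C\sqrt{\delta L}).$$
Now use $x_\alpha=2L-O(\log L)$.

For (d), the numbers $T,a,b$ take $O(n^2)$ operations. All the $M_k$ together take $O(n)$, by updating the factorials. For sorted real data,
$$\tilde D_{ij}=(x_i-u_i)-(x_j+u_j)\qquad(j<i).$$
Prefix sums give all the $u_i$ and all row norms in $O(n)$ operations. Running extrema of $x_j+u_j$ give the largest absolute entry. The statistic $T$ takes $O(n\log n)$ operations in this case [15, Section 2.2]. ∎

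### B.4 Proof of Theorem 4

We expand the moments over patterns of equal indices and bound each pattern as a sum over a graph.

**Lemma 9.** *Let $G$ be a loopless multigraph with $v$ vertices, $e$ edges and minimum degree at least two. Let each edge carry a symmetric matrix whose $i$th row has squared norm at most $r_i$, for every $i$. On edges joining two vertices of degree at least three, suppose also that the entries are at most $a$ in absolute value. Then the sum, over all labelings of the vertices by $[n]$, of the absolute product of the edge entries is at most $a^{e-v}$.*

*Proof.* While some edge joins two vertices of current degree at least three, delete it at the cost of a factor $a$. This lowers $e$ by one and keeps the minimum degree at least two. So we may assume that there is no such edge.

Fix the labels of the vertices of degree at least three. Each other label occurs in exactly two factors. Applying Cauchy–Schwarz to these labels one at a time bounds their sum by the product of the Euclidean norms of the factors. An edge between two vertices of degree two contributes at most $1$. An edge at a fixed vertex with label $i$ contributes at most $\sqrt{r_i}$.

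Summing over the fixed labels, a vertex of degree $d$ contributes $\sum_ir_i^{d/2}\le a^{d/2-1}$. The exponents $d/2-1$ add up to $e-v$. ∎

Now let $\Gamma$ be a loopless multigraph with $e$ edges. Its vertices are $m$ leaves, $m'$ *marked* vertices and $u$ *free* vertices, where the last two kinds have degree at least two. Call the leaves and marked vertices *terminals*. For a labeling $\mathbf i$ of the terminals, let $A_\Gamma(\mathbf i)$ be the product of the entries of $A$ along the edges, summed over the labels of the free vertices. Define $B_\Gamma$ likewise, and set
$$\Phi_\Gamma=\sum_{\mathbf i}A_\Gamma(\mathbf i)B_\Gamma(\pi\circ\mathbf i),\qquad k=m/2+m' .$$
Let $\Pi_\delta=\sqrt\delta\,\{\mathrm{Poisson}(1/\delta)-1/\delta\}$ and $\xi=n^{-1/2}(k\sqrt a+Z)(k\sqrt b+Z')$. Here $Z,Z'$ are standard normal, and $\Pi_\delta,Z,Z'$ are independent.

**Lemma 10.** *If $m+m'\le n$ and $\beta=n^{m+m'}/(n)_{m+m'}$, then*
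$$|\mathbb E\Phi_\Gamma|\le\beta\,(ab)^{e-u}\,\delta^{-k}\;\mathbb E\big[(\Pi_\delta+\xi)^m(1+\sqrt\delta\,\Pi_\delta)^{m'}\big].$$

*Proof.* For a partition $\rho$ of the terminals, let $A[\rho]$ be the sum of $A_\Gamma(\mathbf i)$ over the labelings whose level sets are exactly the blocks of $\rho$. Since $\pi$ is uniform,
$$\mathbb E\Phi_\Gamma=\sum_\rho\frac{A[\rho]B[\rho]}{(n)_{|\rho|}} .\tag{4}$$
Call a block *lone* if it consists of a single leaf, and let $s$ be the number of lone blocks. There are at most $k$ other blocks. We claim that
$$|A[\rho]|\le a^{e-u-|\rho|}\theta_s,\qquad\theta_s=\mathbb E(ka+\sqrt a\,Z)^s.\tag{5}$$

If $s=0$, identify the vertices within each block. A loop makes $A[\rho]$ zero. Otherwise take absolute values, drop the requirement that the labels be distinct, and apply Lemma 9.

If $s\ge1$, choose a lone block. Summing its label over all of $[n]$ gives zero, because $A$ has zero row sums. Hence
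$$A[\rho]=-\sum_{\rho'}A[\rho'],\tag{6}$$
where $\rho'$ merges the chosen block with another block. Exactly $s-1$ of these partitions have $s-2$ lone blocks. The others, at most $k$ in number, have $s-1$. Normal moments satisfy $\theta_s=a\{k\theta_{s-1}+(s-1)\theta_{s-2}\}$, so (5) follows by induction.

Apply (5) to both $A$ and $B$, and use $1/(n)_{|\rho|}\le\beta n^{-|\rho|}$. The term of $\rho$ in (4) is then bounded in absolute value by
$$\beta(ab)^{e-u}\delta^{-k}\;\mathbb E\xi^s\prod_{\text{blocks not lone}}\delta^{d/2+d'-1},\tag{7}$$
where a block contains $d$ leaves and $d'$ marked vertices. The joint cumulant of $d$ copies of $\Pi_\delta$ and $d'$ copies of $1+\sqrt\delta\,\Pi_\delta$ equals $\delta^{d/2+d'-1}$, except that it vanishes for $(d,d')=(1,0)$. Summing (7) by the moment–cumulant formula and the binomial theorem proves the lemma. ∎

**Part (a).** We have $T_\pi^k=n^k\Phi_\Gamma$, where $\Gamma$ consists of $k$ disjoint edges. The mean is zero by (4). For $k=2$, the loopless partitions are as follows:

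- two with two blocks, each with $A[\rho]=1$;
- four with three blocks, each with $A[\rho]=-1$;
- one with four blocks, with $A[\rho]=2$.

Thus $\mathbb ET_\pi^2=n^2\{2/(n)_2+4/(n)_3+4/(n)_4\}=v_n$.

**Part (b).** Lemma 10 gives $|\mathbb ET_\pi^k|\le\beta\,\mathbb E(\Pi_\delta+\xi)^{2k}$. Since $d!\ge2\cdot3^{d-2}$ for $d\ge2$, the cumulant series of $\Pi_\delta$ is bounded coefficientwise by $\frac{t^2}2(1-\sqrt\delta\,t/3)^{-1}$. Exponentiating and taking the coefficient of $t^{2k}$ gives
$$\frac{\mathbb E\Pi_\delta^{2k}}{(2k-1)!!}\le\sum_{i=0}^{k-1}2^i(k)_i\binom{k+i-1}{2i}\Big(\frac\delta9\Big)^i\le\cosh\frac{\sqrt{2\delta k^3}}3 .\tag{8}$$
Here $\binom{k+i-1}{2i}\le k^{2i}/(2i)!$ by the arithmetic–geometric mean inequality. Minkowski's inequality now gives $|\mathbb ET_\pi^k|\le M_k$.

Suppose $\delta k\le1/4$, so that $2k\le n/2$. Both $z_k$ and $k\sqrt a$ are at most $\sqrt{kna}$, and similarly for $b$. Therefore
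$$\beta\le e^{4k^2/n}\le e^{2\sqrt{\delta k^3}},\qquad\|\xi\|_{2k}\le\frac{(z_k+k\sqrt a)(z_k+k\sqrt b)}{\sqrt n}\le4k\sqrt\delta .\tag{9}$$
Inserting these in (1), with $z_k\ge\sqrt{2k/e}$, gives the second claim.

**Part (c).** Replace $\gamma$ by $\max(\gamma,1/2)$. By symmetry, assume $\|A\|_{\rm op}\le\gamma$. Let $G_\rho$ be the multigraph obtained from the $k$ disjoint edges by identifying the endpoints within each block of $\rho$. Let $\chi(\rho)$ be the number of its components that are cycles, and put
$$\nu(\rho)=\#\{\text{edges with both ends of degree two}\}-2\chi(\rho).$$

Merging two blocks lowers $\nu$ by at most four. Indeed, if the merged vertex has degree at least three, then at most four edges stop being counted and no cycle component is created. If two leaves are merged, no edge stops being counted and at most one cycle is created.

Let $\sigma$ have no lone block. Let $H(\sigma)$ be the sum of the edge products over all labelings of $G_\sigma$, distinct or not. We claim that
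$$|H(\sigma)|\le a^{k-|\sigma|}\gamma^{\nu(\sigma)} .$$
A loop gives zero. A cycle component of length $j\ge2$ gives $|\operatorname{tr}A^j|\le\gamma^{j-2}$. In any other component, consider each maximal path of length $j\ge3$ whose inner vertices have degree two; its two ends may coincide. Summing out inner labels turns it into a path of length two carrying $A$ and $A^{j-1}/\gamma^{j-2}$, times a factor $\gamma^{j-2}$. This preserves $e-v$. The $i$th row of $A^{j-1}/\gamma^{j-2}$ has squared norm at most $r_i$, so Lemma 9 proves the claim.

If $\rho$ has no lone block, Möbius inversion on partitions gives $A[\rho]=\sum_{\sigma\ge\rho}\mu(\rho,\sigma)H(\sigma)$. We use the standard identity
$$\sum_{\sigma\ge\rho}|\mu(\rho,\sigma)|\,y^{|\rho|-|\sigma|}=\prod_{j=0}^{|\rho|-1}(1+jy)$$
with $y=16a\ge a\gamma^{-4}$. Since $|\rho|\le k$, it yields the case $s=0$ of
$$|A[\rho]|\le e^{8ak^2}\,16^s\,\gamma^{\nu(\rho)}\,a^{k-|\rho|}\theta_s .\tag{10}$$
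The general case follows from (6) by the same induction as before. Each merge costs at most an extra factor $16$ and lowers $s$ by at least one.

Suppose $j$ endpoints lie in blocks of size other than two. Then $\nu\ge k-j-2\chi$, so $\gamma^\nu\le\gamma^k2^j4^\chi$. Fix those blocks, and pair the remaining $2r$ endpoints one at a time. When $2i+2$ endpoints remain, at most one of the $2i+1$ possible partners closes a cycle. So the average of $4^\chi$ over the pairings is at most
$$\prod_{i=0}^{r-1}\frac{2i+4}{2i+1}\le\frac{(2r+1)(2r+3)}3\le5k^2 .$$

Use (10) in place of (5) for $A$. In (7), each lone block gains a factor $32$, and each block of size $d\ge3$ gains a factor $2^d\le8^{d-2}$. Summing gives
$$|\mathbb ET_\pi^k|\le5k^2\gamma^ke^{8ak^2}\beta\,\mathbb E(\Pi_{64\delta}+32\xi)^{2k}.$$
Now apply (8) with $64\delta$ in place of $\delta$, then (9) and $ak^2\le\sqrt{\delta k^3}$. ∎

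### B.5 Proof of Theorem 5

We use Stein's method. The solution in Step 2 is the semigroup solution for self-decomposable laws [1]. Coupling permutations by local changes, as in Step 3, is classical [2]. In this proof, $T$ means $T_\pi$.

Let $P$ be the matrix with $P_{i,\pi(i)}=1$ and other entries zero. Define $\mathcal HK=AKB$ on $n\times n$ matrices, with the Frobenius inner product and norm. This operator has an orthonormal eigenbasis $e_m$ with eigenvalues $w_m$, and $\sum w_m=0$. Matrices in its range have zero row and column sums. Put $N=\mathcal HP$, so that $T=n\langle P,N\rangle$. Let $E_{ij}$ be the matrix unit at position $(i,\pi(j))$, and write $K_{(ij)}=\langle E_{ij},K\rangle$.

**Step 1: auxiliary moments.** For even $d\ge2$, define
$$V_d=\frac1n\sum_{i,j}(nN_{(ij)})^d,\qquad V_d'=\sum_i(nN_{(ii)})^d,\qquad W=n\sum_ir_ir'_{\pi(i)} .$$
Each is a multiple of some $\Phi_\Gamma$:

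- $V_d=n^{d-1}\Phi_\Gamma$ for a star with $d$ leaves and a free center;
- $V_d'=n^d\Phi_\Gamma$ for the same star with a marked center;
- $W=n\Phi_\Gamma$ for a double edge with one marked end and one free end.

Powers correspond to disjoint unions. When $\delta k\le1/4$, (8) and (9) give $\beta\le e^k$, $\|\Pi_\delta+\xi\|_{2k}\le C\sqrt k$ and $\|1+\sqrt\delta\,\Pi_\delta\|_{2k}\le C$. So for integers $p\ge1$ with $\delta dp\le1/4$, Lemma 10 and Hölder's inequality give
$$\|V_d\|_p+\|V_d'\|_p\le\delta^{d/2-1}(Cdp)^{d/2},\qquad\|W\|_p\le C.\tag{11}$$
All moment orders below are at most $Cx$. Hence (11) and Theorem 4(b) apply when $c$ is small, and the exponential factor in the latter is bounded.

Put $\Xi=1+V_2+V_2'+W$ and $g(t)=\int_0^1\min\{1,e^{(st-x)/2}\}\,ds$. Note that $g\le1$ and $g(t+y)\le e^{|y|/2}g(t)$. We claim that
$$\mathbb E[g(T)\,\Xi]\le C\sqrt x\,e^{-x/2}.\tag{12}$$

For $0\le y\le x$, a Poisson variable of mean $y/2$ is even and at most $2x$ with probability at least $1/2-1/4$. Therefore
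$$\min\{e^{y/2},e^{x/2}\}\le4\sum_{k\text{ even},\ 0\le k\le2x}\frac{(y/2)^k}{k!}.$$
This extends to $y>x$ by monotonicity, and to $y<0$ because the sum is at least one. For each such $k$, Hölder's inequality and Stirling's formula give
$$\mathbb E[T^k\Xi]\le\|T\|_{k+2}^k\,\|\Xi\|_{k/2+1}\le C\,2^kk!\sqrt{k+1}.$$
Take $y=sT$ and integrate over $s$. This bounds the left side of (12) by $Ce^{-x/2}\sum_{k\le2x}(k+1)^{-1/2}$, which proves the claim.

**Step 2: the Stein equation.** Let $f$ be smooth and rise from $0$ to $1$ on $[x-h,x]$ or on $[x,x+h]$, with $|f^{(j)}|\le Ch^{-j}$ for $j\le3$. It suffices to bound $|\mathbb Ef(T)-\mathbb Ef(Q_w)|$ by $\varepsilon$.

For $0<s\le1$, let $J_s\ge0$ be compound Poisson with Lévy density $(e^{-y/2}-e^{-y/(2s)})/(2y)$ on $y>0$. Then $\mathbb Ee^{zJ_s}=\{(1-2sz)/(1-2z)\}^{1/2}$. Put $R_s=\sum_mw_mJ_{s,m}$, using independent copies, and define
$$\psi(t)=\int_0^1\mathbb Ef'(st+R_s)\,ds,\qquad\psi_m(t)=\mathbb E\psi(t+w_m\chi_2^2).$$
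These functions satisfy
$$\psi_m=\psi+2w_m\psi_m',\qquad t\psi(t)-\sum_mw_m\psi_m(t)=f(t)-\mathbb Ef(Q_w).\tag{13}$$
The first identity is integration by parts. For the second, take first $f(t)=e^{zt}$ with $z$ imaginary, and let $\phi(z)=\prod_m(1-2zw_m)^{-1/2}=\mathbb Ee^{zQ_w}$. The left side equals
$$\int_0^1\frac d{ds}\Big\{e^{szt}\frac{\phi(z)}{\phi(sz)}\Big\}ds=e^{zt}-\phi(z).$$
Fourier inversion of $f'\in C_c^\infty$ gives the general case.

Next we show that, for all $m$, $s$ and $y$,
$$\mathbb P(R_s+sw_m\chi_2^2\ge y)\le Ce^{-y/2}.\tag{14}$$
Since $\sum w_j=0$, we may replace each $J_{s,j}$ by $J_{s,j}-(1-s)$. Let $w_1>0$ be the largest weight. The terms with index $1$ are together stochastically at most $J_s+s\chi_2^2$. This variable has the law of $Z^2+sZ'^2$, so its tail is at most $e^{-y/2}$.

Every other weight lies in $[-1,2^{-1/2}]$. For such a weight $w$,
$$\log\mathbb Ee^{w\{J_s-(1-s)\}/2}=\tfrac12\{\log(1-sw)-\log(1-w)-(1-s)w\}\le Cw^2,$$
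and $\mathbb Ee^{sw\chi_2^2/2}\le C$. Conditioning on the terms with index other than $1$ proves (14).

Let $\Psi(t)$ be the operator with $\Psi(t)e_m=\psi_m(t)e_m$. From now on, $X\lesssim Y$ means $|X|\le Ch^{-3}Y$. Some $w_m$ is zero, so $\psi$ is one of the $\psi_m$. By (14),
$$|\psi^{(j)}(t)|+\|\Psi^{(j)}(t)\|_{\rm op}\lesssim g(t),\qquad j=0,1,2.\tag{15}$$
By (13), the operator $\mathcal G=\Psi\mathcal H$ satisfies
$$\mathcal G=\psi\,\mathcal H+2\mathcal H\Psi'\mathcal H.\tag{16}$$

**Step 3: the coupling.** For distinct $i,j,l$, modify $\pi$ so that $i,j,l$ are sent to $\pi(j),\pi(l),\pi(i)$. This changes $P$ by
$$\Delta=E_{ij}+E_{jl}+E_{li}-E_{ii}-E_{jj}-E_{ll}.$$
For $i=j$, put $\Delta=0$. Let $T'$ be the new value of the statistic, and let
$$\Lambda=T'-T=2n\langle\Delta,N\rangle+n\langle\Delta,\mathcal H\Delta\rangle .$$
The symbol $\sum^*$ denotes the sum over all $i,j$, averaged over $l\notin\{i,j\}$.

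Each modified permutation is uniform and sends $i$ to $\pi(j)$. Also $\sum^*\langle E_{ij},\Psi(T)N\rangle=0$. Therefore
$$n\,\mathbb E\langle P,\mathcal G(T)P\rangle=\mathbb E{\sum}^*\langle E_{ij},\mathcal G(T')(P+\Delta)\rangle=\mathbb E(I_1+I_2),\tag{17}$$
where
$$I_1={\sum}^*\langle E_{ij},\{\Psi(T')-\Psi(T)\}N\rangle,\qquad I_2={\sum}^*\langle E_{ij},\mathcal G(T')\Delta\rangle .$$

Let $K,K'$ have zero row and column sums. For $i\ne j$, the average of $\langle\Delta,K'\rangle$ over $l$ is
$$K'_{(ij)}-K'_{(ii)}-K'_{(jj)}-\frac{2K'_{(ji)}+\langle P,K'\rangle}{n-2}.$$
Multiplying by $K_{(ij)}$ and summing gives
$${\sum}^*K_{(ij)}\langle\Delta,K'\rangle=\langle K,K'\rangle+\sum_iK_{(ii)}K'_{(ii)}+\frac{\langle P,K\rangle\langle P,K'\rangle-2\sum_{i\ne j}K_{(ij)}K'_{(ji)}}{n-2}.\tag{18}$$

For $i\ne j$, let $\eta$ be the largest absolute entry of $A$ on $\{i,j,l\}$, times that of $B$ on $\pi\{i,j,l\}$. Put $\eta=0$ if $i=j$. Then $\eta\le ab$, and $\sum^*\eta\le3$ by Cauchy–Schwarz. We have
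$$\langle E_{ij},\mathcal HE_{i'j'}\rangle=A_{ii'}B_{\pi(j)\pi(j')},\qquad\|\mathcal HE_{ij}\|^2=r_ir'_{\pi(j)}\le ab.\tag{19}$$
Hence $|\langle E_{ij},\mathcal H\Delta\rangle|\le6\eta$ and $|\langle\Delta,\mathcal H\Delta\rangle|\le36\eta$. For even $d\ge2$, it follows that
$$S_d:=\frac1n{\sum}^*\Lambda^d\le C^d(V_d+V_d'+\delta^{d-1}).$$

Let $q=\lceil x\rceil+1$. By (11), $\mathbb ES_{2q+2}\le(C_1\delta q)^q$ for an absolute $C_1\ge1$. Put $\tau=e\sqrt{C_1\delta q}$. For small $c$,
$$\sqrt\delta\le\tau\le\min\{1,C\sqrt{\delta x}\},\qquad\mathbb ES_{2q+2}\le\tau^{2q}e^{-2q}.\tag{20}$$

**Step 4: the term $I_1$.** Write
$$\Psi(T')-\Psi(T)=\Lambda\Psi'(T)+\int_0^\Lambda(\Lambda-y)\Psi''(T+y)\,dy .$$
Apply Cauchy–Schwarz to $\sum^*$ for each fixed $y$, and use $n\|N\|^2=V_2$. The integral term contributes to $I_1$ at most
$$\int_{\mathbb R}\|\Psi''(T+y)\|_{\rm op}\sqrt{V_2}\,\Big(\frac1n{\sum}^*\Lambda^2\mathbf 1_{|\Lambda|\ge|y|}\Big)^{1/2}dy\ \lesssim\ \tau g(T)\,\Xi+\tau^{1-q}\sqrt{V_2S_{2q+2}}.$$
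Here we split the integral at $|y|=\tau$ and used (15). By (20), the last term has expectation at most $C\tau e^{-x}$.

In the linear term, put $K=\Psi'(T)N$. The summand $n\langle\Delta,\mathcal H\Delta\rangle$ of $\Lambda$ contributes at most
$$Cn\sqrt{ab}\,\|K\|\lesssim g(T)\sqrt{\delta V_2}.$$
For the summand $2n\langle\Delta,N\rangle$, use (18) together with
$$\sum_iN_{(ii)}^2=\frac{V_2'}{n^2},\qquad|\langle P,K\rangle|\le\sqrt n\,\|K\|,\qquad|\langle P,N\rangle|\le\sqrt{V_2'/n}.$$
It contributes $2n\langle K,N\rangle$, up to an error $\lesssim g(T)(V_2+V_2')/\sqrt n$. Since $n^{-1/2}\le\sqrt\delta\le\tau$, we obtain
$$\mathbb EI_1-2n\,\mathbb E\langle N,\Psi'(T)N\rangle\lesssim\tau\{\mathbb E[g(T)\Xi]+e^{-x}\}.\tag{21}$$

**Step 5: the term $I_2$.** Put $\zeta=\eta+\|\mathcal HE_{ij}\|\,\|\mathcal H\Delta\|$. By (19), we have $\zeta\le7ab$, $\sum^*\|\mathcal HE_{ij}\|^2=1$ and $\sum^*\|\mathcal H\Delta\|^2\le C(1+W)$. Hence $\sum^*\zeta\le C(1+W)$.

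Differentiating (16) gives $\langle E_{ij},\mathcal G'(t)\Delta\rangle\lesssim g(t)\zeta$. Separating the cases $|\Lambda|\le\tau$ and $|\Lambda|>\tau$, we get
$$I_2-{\sum}^*\langle E_{ij},\mathcal G(T)\Delta\rangle\lesssim\tau g(T)\,\Xi+\delta\,\tau^{-2q-1}S_{2q+2}.$$
By (20), the last term has expectation at most $\tau e^{-x}$.

Now apply (18) with $K=K'=e_m$ for each $w_m\ne0$, multiply by $w_m\psi_m(T)$, and sum. This shows that $\sum^*\langle E_{ij},\mathcal G(T)\Delta\rangle-\operatorname{tr}\mathcal G(T)$ is a linear combination of entries $\langle E_{ij},\mathcal G(T)E_{i'j'}\rangle$ whose coefficients have absolute sum at most $7n$. By (16) and (19), each entry is $\lesssim ab\,g(T)$. Since $nab=\delta\le\tau$,
$$\mathbb EI_2-\mathbb E\operatorname{tr}\mathcal G(T)\lesssim\tau\{\mathbb E[g(T)\Xi]+e^{-x}\}.\tag{22}$$

**Step 6: conclusion.** By (16) and (13),
$$n\langle P,\mathcal G(T)P\rangle-2n\langle N,\Psi'(T)N\rangle-\operatorname{tr}\mathcal G(T)=f(T)-\mathbb Ef(Q_w).$$
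Take expectations, and use (17), (21), (22) and (12). This gives
$$|\mathbb Ef(T)-\mathbb Ef(Q_w)|\le Ch^{-3}\sqrt\delta\,x\,e^{-x/2}\le Ch^{-3}\sqrt{\delta x^3}\,\bar F(x).\qquad∎$$

### B.6 Proof of Theorem 6

The reduction to an inflection point is due to Hallman [5], building on Székely and Bakirov [16]. To locate that point we use a result of Kwaśnicki [9, Corollary 1.2]:

> Let an infinitely divisible density have Lévy density $\nu$, with $y\nu(y)$ and $y\nu(-y)$ completely monotone on $(0,\infty)$. After convolution with a nondegenerate normal density, its $j$th derivative changes sign exactly $j$ times, for every $j$.

This covers finite real linear combinations of independent chi-square variables, since $y\nu(\pm y)$ are then nonnegative combinations of decaying exponentials.

**Step 1: an inflection bound.** Let $\varphi_S$ be the density of
$$S=Q_w+\epsilon Z+w_1\chi_2^2+w_2\chi_2'^2,$$
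where the summands are independent and $\epsilon>0$. Its mean is $\mu=2(w_1+w_2)\le2\sqrt2$, and its variance is $v=2+\epsilon^2+4(w_1^2+w_2^2)\le6+\epsilon^2$.

By the cited result, $\varphi_S''$ changes sign at two points $\mu+y_1<\mu+y_2$. Its signs are $+,-,+$, because $\varphi_S$ is positive and vanishes at infinity. Let
$$R(y)=(y-y_1)(y-y_2)(y+y_1+y_2)^2.$$
Integrating by parts twice gives
$$0\le\int R(y)\varphi_S''(\mu+y)\,dy=\mathbb ER''(S-\mu)=12v-2(y_1^2+y_1y_2+y_2^2)\le12v-\tfrac32y_2^2 .$$
Thus $y_2\le\sqrt{8v}$. Since $2\sqrt2+\sqrt{48}<9.76$, we have $\varphi_S''\ge0$ on $[9.8,\infty)$ for all small $\epsilon$, uniformly in $w$.

**Step 2: moving weight.** Suppose $w_1\ge\max(w_2,0)$. Increase $w_1^2$ and decrease $w_2^2$ at unit speed, keeping $w_1\ge0$ and the sign of $w_2$. For imaginary $z$, the derivative of $\log\mathbb Ee^{zQ_w}$ is
$$\frac{z^2}{1-2zw_1}-\frac{z^2}{1-2zw_2}=\frac{2(w_1-w_2)z^3}{(1-2zw_1)(1-2zw_2)} .$$
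By Fourier inversion, the derivative of $\mathbb P(Q_w+\epsilon Z\ge x)$ is $2(w_1-w_2)\varphi_S''(x)\ge0$. Letting $\epsilon\to0$ shows that such a move cannot decrease $\mathbb P(Q_w\ge x)$.

Put $\sigma^2=\min(1-\omega^2,c_1/x)$ for a small absolute $c_1$, and append two zero weights. Move squared weight to the largest coordinate until it equals $\sqrt{1-\sigma^2}$. Then move all remaining squared weight to the largest of the other coordinates. With $U'$ an independent copy of $U$, we obtain
$$\mathbb P(Q_w\ge x)\le\mathbb P\big(\sqrt{1-\sigma^2}\,U+\sigma U'\ge x\big)=\mathbb E\bar F(y-\sigma'U'),$$
where $y=x/\sqrt{1-\sigma^2}$ and $\sigma'=\sigma/\sqrt{1-\sigma^2}$.

**Step 3: the strict gain.** For $y\ge9.8$ and real $t$,
$$\big|\bar F(y-t)-\bar F(y)-t\varphi(y)+\tfrac12t^2\varphi'(y)\big|\le C|t|^3e^{|t|}\varphi(y).$$
For $|t|\le1$ this is Taylor's theorem. For $|t|>1$ it follows from $\bar F(y-t)\le Ce^{|t|}\varphi(y)$.

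We have $\mathbb EU'=0$, $\mathbb EU'^2=2$ and $-\varphi'(y)\le0.55\,\varphi(y)$. So for small $c_1$,
$$\mathbb E\bar F(y-\sigma'U')\le\bar F(y)+\sigma^2\varphi(y)\le\bar F(x)-\sigma^2(x/2-1)\varphi(y),$$
where the last step uses $y-x\ge\sigma^2x/2$. Finally, $y-x\le1$ gives $\varphi(y)\ge c\bar F(x)$, and $\sigma^2x\ge c\min\{1,(1-\omega)x\}$. ∎

### B.7 Proof of Theorem 7

(a) Condition on the sample proportions $p,q$ of ones. They tend to $1/3$ almost surely, so by Fatou's lemma it suffices to treat deterministic $p,q\to1/3$. Let $H$ count the pairs $(1,1)$, and put
$$\sigma^2=np(1-p)q(1-q),\qquad\zeta=(H-npq)/\sigma .$$

Let $u,v$ be the two data vectors, centered and scaled to unit length. Then $u\cdot v=\zeta/\sqrt n$. The distance matrices are proportional to $(u_i-u_j)^2$ and $(v_i-v_j)^2$. So $A$ and $B$ are negative multiples of the centered versions of $(u_iu_j)_{i\ne j}$ and $(v_iv_j)_{i\ne j}$. By (2), these centered matrices have squared norms $1-O(1/n)$ and inner product
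$$(u\cdot v)^2-\frac n{n-2}\sum_iu_i^2v_i^2+\frac1{(n-1)(n-2)} .$$
Uniformly for $\zeta=O(n^{1/6})$, the four cell proportions approach the products of the margins. Thus $n\sum u_i^2v_i^2\to1$ and $T=\zeta^2-1+o(1)$.

On the same range, apply Stirling's formula to the hypergeometric law of $H$. A lattice value $\zeta$ has probability
$$\frac{1+o(1)}{\sqrt{2\pi}\,\sigma}\exp\Big\{-\frac{\zeta^2}2+\frac{(1-2p)(1-2q)}{6\sigma}\zeta^3\Big\}.$$

Fix $\epsilon>0$ and write $x=x_{\alpha_n}$. For large $n$, the test rejects when $\sqrt{x+1+\epsilon}\le|\zeta|\le\sqrt x+1$. On these two intervals the cubic term equals $\pm t^{3/2}/12+o(1)$. The mesh $1/\sigma$ is $o(x^{-1/2})$, so the two sums are asymptotic to normal integrals. Their total is
$$(1+o(1))\,e^{-\epsilon/2}\cosh(t^{3/2}/12)\,\alpha_n .$$
Let $\epsilon\to0$.

(b) The two samples coincide with probability $0.66^n$. Given this event, the centered matrix is nonzero with probability tending to one, and then $T=n\ge x_{\alpha_n}$. Since $0.66>e^{-1/2}$, the ratio diverges. ∎

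### B.8 Proof of Theorem 8

Cantelli's inequality and Theorem 4(a) give $\mathbb P(T\ge x)\le v_n/(v_n+x^2)$. This proves the upper bound in (a).

Now take $X=e^{1/V}$. Let $I,J$ index the two largest observations, and let $E$ be the adjacency matrix of the single edge $\{I,J\}$. Since $|x_i-x_j|=x_i+x_j-2\min(x_i,x_j)$, only the minimum survives centering. Divide the matrix $(\min(x_i,x_j))_{i\ne j}$ by the second largest observation. The result differs from $E$ in Frobenius norm by at most
$$n\exp\{-(1/V_{(2)}-1/V_{(3)})\},$$
where $V_{(1)}<V_{(2)}<\cdots$ are the order statistics. The variable $(1/V_{(2)}-1/V_{(3)})/n$ converges in law to an almost surely positive limit. Hence $A=-\tilde E/\|\tilde E\|_F+o_P(1/n)$ in Frobenius norm. By (2), $\|\tilde E\|_F^2\to2$.

Let $G_{ij}=G(y_i,y_j)\in\{0,1\}$ for $i\ne j$, where $G$ is symmetric and $\mathbb EG(y,Y)=\theta\in(0,1)$ for every $y$. Suppose that, with probability tending to one, the off-diagonal distances between the $y_i$ are a decreasing affine function of $G_{ij}$. Then $B=-\tilde G/\|\tilde G\|_F$ on that event. By Hoeffding's inequality, the row means of $G$ tend to $\theta$ uniformly in probability. Therefore
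$$T=\frac{2n\,\tilde G_{IJ}}{\|\tilde E\|_F\|\tilde G\|_F}+o_P(1)=\frac{\sqrt2\,(G_{IJ}-\theta)}{\sqrt{\theta(1-\theta)}}+o_P(1).$$
By independence, $G_{IJ}$ is Bernoulli$(\theta)$. So $\mathbb P(T\ge x)\to\theta$ whenever $2(1-\theta)/\theta>x^2$.

For (b), take $G(y,y')=\mathbf 1\{y=y'\}$ and $\theta=1/K$.

For (a), fix a rational $\theta\in(0,2/(2+x^2))$. Choose $M\ge n^3$ such that $\theta M$ is an even integer. Let $G^0$ be the adjacency matrix of a circulant graph of degree $\theta M$ on $M$ vertices. The matrix $\mathrm{Id}+G^0/M$ is positive definite, so it is the Gram matrix of $M$ unit vectors. Let $Y$ be uniform on these vectors, and let $G$ indicate adjacency.

With probability tending to one the sample has no ties. Its distances are then $\sqrt{2-2G_{ij}/M}$, which has the required form. Truncating $X$ at a high enough level, depending on $n$, makes it bounded and changes the sample with probability tending to zero. The lower limit of the supremum is therefore at least $\theta$. Let $\theta\uparrow2/(2+x^2)$. ∎
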